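\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[bookmarks=false]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Upop}{U_{\mathrm{pop}}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{When the Gram Matrix Is Made Traceless:\\
An Elementary Proof of the Limit Law of John's Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
John's sphericity statistic is asymptotically normal for Gaussian data when dimension and sample size grow in proportion and the population spectrum is bounded. Grozavescu and Girolami derive this from the Bai--Silverstein central limit theorem and a computer enumeration of Wick pairings. We give a short proof that uses neither. We write the statistic through the squared length of a random walk in traceless matrices, with one step per population eigenvalue. Its fluctuation is a single sum of Gaussian quadratic forms, whose conditional variances depend only on the squared length of the same walk. One identity therefore both linearises the statistic and controls its variance. The inputs are two moments of a chi-square variable, Slutsky's lemma and L\'evy's continuity theorem. The same proof covers every ratio of dimension to sample size and allows spikes that grow with the dimension. It does not cover non-Gaussian data.
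\end{abstract}

\section{Introduction}

A sphericity test asks whether a $p\times p$ covariance matrix is a multiple of the identity. Given a sample covariance $S$ with $\nu$ degrees of freedom, the test of \citet{john1971} rejects for large values of
\begin{equation*}
  U=\frac{p\,\tr(S^2)}{(\tr S)^2}-1 .
\end{equation*}
\citet{gg2026} apply it to the residuals of repeated inverse problems, to detect a misspecified basis. Their one theorem, Theorem~13 of that paper, gives the normal limit of $U$ under a general bounded spectrum, and with it the power of the test.

Their proof studies the pair $(\tr S,\tr S^2)$. Joint normality is taken from \citet[Theorem~9.10]{bs2010}. The limit is identified through trace moments, the highest of which is a machine-evaluated sum over $15!!$ pairings. The delta method then cancels most of the terms so computed.

The cancellation can be made at the start. Pass to the $\nu\times\nu$ Gram matrix of the data and subtract its scalar part. What remains is the endpoint $M_p$ of a random walk $M_0,\dots,M_p$ in traceless matrices, and
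\begin{equation*}
  U+1-\frac p\nu=\frac{p\,\|M_p\|_F^2}{(\tr S)^2}.
\end{equation*}
Expanding the square one step at a time turns the centred statistic, up to scaling and a small remainder, into
\begin{equation*}
  \sum_{j=1}^p\big(x_j^\top A_jx_j-\tr A_j\big),\qquad A_j=a_jM_{j-1}+b_jI_\nu ,
\end{equation*}
with independent standard Gaussian vectors $x_j$ and constants $a_j,b_j$. Given the past, the $j$th term has variance $2\|A_j\|_F^2$. A traceless matrix is orthogonal to $I_\nu$, so
\begin{equation*}
  \|A_j\|_F^2=a_j^2\|M_{j-1}\|_F^2+\nu b_j^2 .
\end{equation*}
The two terms on the right give the two terms of the limiting variance. The only random quantity in them is the squared length that has just been expanded, so no higher trace has to be studied.

This note does three things.
\begin{itemize}\itemsep2pt
\item It replaces the trace-moment calculations by one identity for the walk (Lemma~\ref{lem:walk}).
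\item It replaces the random-matrix limit theorem by a telescoping product of characteristic functions, proved in full (Lemma~\ref{lem:clt}).
\item It obtains the whole of the theorem of \citet{gg2026} as a case of a statement with weaker hypotheses, at no extra length (Theorem~\ref{thm:main}).
\end{itemize}

The limit law is not ours, and in substance it goes back to \citet{srivastava2005}. Martingale expansions of quadratic statistics are also standard (Section~\ref{sec:related}). The contribution is an arrangement of these tools in which the usual moment calculations do not arise. Table~\ref{tab:status} lists what each result uses.

\section{Setup}\label{sec:setup}

Let $z_1,\dots,z_N$ be independent $\Nor_p(\mu,\Sigma_p)$ vectors, where $\Sigma_p\neq0$ may be singular. Put $\nu=N-1\ge1$ and $S=\frac1\nu\sum_k(z_k-\bar z)(z_k-\bar z)^\top$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm.

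Let $t_1,\dots,t_p$ be the eigenvalues of $T_p=p\,\Sigma_p/\tr\Sigma_p$, and $\Lc_p$ their empirical distribution. For a distribution $\Lc$ and $y>0$ set
\begin{equation*}
  m_2(\Lc)=\int t^2\,d\Lc(t),\qquad
  \kappa(\Lc)=\int\big(t^2-m_2(\Lc)\,t\big)^2\,d\Lc(t),\qquad
  \tau^2(\Lc,y)=m_2(\Lc)^2+\tfrac2y\,\kappa(\Lc).
\end{equation*}
Write $m=m_2(\Lc_p)\ge1$, $\Upop=m-1$ and $\tau_p=\tau(\Lc_p,p/\nu)$. The centred statistic is
\begin{equation}\label{eq:D}
  D:=\tfrac\nu2\big(U-\Upop-\tfrac p\nu\big)-\tfrac12(1+\Upop)
   =\tfrac\nu2\big(U+1-\tfrac p\nu\big)-\tfrac{\nu+1}2\,m .
\end{equation}

\paragraph{Normalised eigenvalues.} We scale the spectrum so that its squares sum to one. Define
\begin{equation*}
  a_j=\frac{t_j}{\sqrt{pm}},\qquad
  s=\sum_ja_j=\sqrt{\frac pm},\qquad
  \delta=\max_ja_j,\qquad
  b_j=a_j^2-\frac{a_j}s,\qquad
  \omega=\Big(1+2\nu\sum_jb_j^2\Big)^{1/2}.
\end{equation*}
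Since $b_j=(t_j^2-mt_j)/(pm)$, we have $\tau_p=m\omega$. Since $1=\sum_ja_j^2\le\delta s$, we also have
\begin{equation}\label{eq:small}
  1/s\le\delta\le1,\qquad |b_j|\le\delta,\qquad \textstyle\sum_ja_j^4\le\delta^2 .
\end{equation}

\paragraph{Gaussian quadratic forms.} Let $x_1,\dots,x_p$ be independent $\Nor(0,I_\nu)$ vectors. For a symmetric $\nu\times\nu$ matrix $A$ put
\begin{equation*}
  q_j(A)=x_j^\top Ax_j-\tr A,\qquad \xi_j=q_j(I_\nu)/\nu=|x_j|^2/\nu-1 .
\end{equation*}
If $A$ is nonrandom with eigenvalues $\lambda_k$, then $q_j(A)$ has the law of $\sum_k\lambda_k(g_k^2-1)$ with independent standard normal $g_k$. The variable $g_k^2-1$ has mean $0$, variance $2$ and fourth moment $60$. Hence
\begin{equation}\label{eq:moments}
  \E q_j(A)=0,\qquad \E q_j(A)^2=2\|A\|_F^2,\qquad
  \E\xi_j^2=\frac2\nu,\qquad
  \E\xi_j^4=\frac{60\nu+12\nu(\nu-1)}{\nu^4}\le\frac{60}{\nu^2}.
\end{equation}

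\section{The Limit Law}\label{sec:law}

\begin{theorem}[Normal limit of John's statistic]\label{thm:main}
[\textup{\textsc{asymptotic}}; Gaussian data.]

\textbf{(a) General form.} Along any sequence of models with $\nu\to\infty$ and $\delta/\omega\to0$, we have $D/\tau_p\Rightarrow\Nor(0,1)$.

\textbf{(b) Proportional dimension.} Let $p\to\infty$ with \textup{(H1)} $p/\nu\to y\in(0,\infty)$, \textup{(H2)} $\sup_p\|T_p\|<\infty$ and \textup{(H3)} $\Lc_p\to\Lc$ weakly. Then
\begin{equation*}
  \tfrac\nu2\big(U-\Upop-\tfrac p\nu\big)-\tfrac12(1+\Upop)\;\Rightarrow\;\Nor\big(0,\tau^2(\Lc,y)\big).
\end{equation*}
\end{theorem}

Clause (b) is Theorem~13 of \citet{gg2026}, with the same hypotheses, centring and variance. The next two sections each prove one lemma, and Section~\ref{sec:proof} combines them.

\begin{table}[!t]
\caption{The results and their inputs. \textsc{exact} means valid for all $\nu$, $p$ and $\Sigma_p\ne0$; \textsc{asymptotic} means valid in the stated limit.}
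\label{tab:status}
\begin{center}\small
\begin{tabular}{lll}
\toprule
result & status & what it uses \\
\midrule
Lemma~\ref{lem:walk}: length of the walk & \textsc{exact} & expansion of a square; second moments in \eqref{eq:moments} \\
Lemma~\ref{lem:clt}: sums of quadratic forms & \textsc{asymptotic} & Taylor's formula; L\'evy's continuity theorem \\
Theorem~\ref{thm:main}: law of $U$ & \textsc{asymptotic} & the two lemmas; \eqref{eq:moments}; Slutsky's lemma \\
Corollary~\ref{cor:power}: power & \textsc{asymptotic} & Theorem~\ref{thm:main}(a) \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{A Walk in Traceless Matrices}\label{sec:walk}

For $0\le j\le p$ define
\begin{equation*}
  M_j=\sum_{k\le j}\frac{a_k}\nu\Big(x_kx_k^\top-\frac{|x_k|^2}\nu I_\nu\Big),\qquad
  Q_j=\sum_{k\le j}a_k\,q_k(M_{k-1}),\qquad
  w_j=\sum_{k\le j}a_k^2\le1 .
\end{equation*}
Each $M_j$ is symmetric, has trace zero and depends only on $x_1,\dots,x_j$.

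\begin{lemma}[Length of the walk]\label{lem:walk}
[\textup{\textsc{exact}}.] For every $j$,
\begin{equation}\label{eq:walk}
  \|M_j\|_F^2=\frac2\nu\,Q_j+\Big(1-\frac1\nu\Big)\sum_{k\le j}a_k^2(1+\xi_k)^2 .
\end{equation}
Consequently $\E\|M_j\|_F^2\le2$ and $\E\big|\|M_j\|_F^2-w_j\big|\le10/\sqrt\nu$.
\end{lemma}

\begin{proof}
The step $M_k-M_{k-1}$ has squared norm $(1-\frac1\nu)a_k^2(1+\xi_k)^2$. Its inner product with $M_{k-1}$ is $a_kq_k(M_{k-1})/\nu$, because $\tr M_{k-1}=0$. Summing over $k$ gives \eqref{eq:walk}.

By \eqref{eq:moments}, each term of $Q_j$ has mean zero given the earlier vectors. So \eqref{eq:walk} gives $\E\|M_j\|_F^2=(1-\frac1\nu)(1+\frac2\nu)w_j\le2$. The terms are also orthogonal, so
\[
  \E Q_j^2=2\sum_{k\le j}a_k^2\,\E\|M_{k-1}\|_F^2\le4 .
\]
Using \eqref{eq:walk} once more,
\[
  \E\big|\|M_j\|_F^2-w_j\big|
  \le\frac2\nu\,\E|Q_j|+\frac1\nu+2\,\E|\xi_1|+\E\xi_1^2
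  \le\frac7\nu+\sqrt{\frac8\nu}\le\frac{10}{\sqrt\nu}. \qedhere
\]
\end{proof}

\section{Sums of Adapted Quadratic Forms}\label{sec:clt}

The second lemma is an easy case of the martingale central limit theorem \citep{brown1971}. We prove it directly, by the classical telescoping argument. All objects in it, including $\nu$ and $p$, may vary along the sequence.

\begin{lemma}[Normal limit of adapted forms]\label{lem:clt}
[\textup{\textsc{asymptotic}}.] For $1\le j\le p$, let $A_j$ be a symmetric $\nu\times\nu$ matrix that depends only on $x_1,\dots,x_{j-1}$, and let $v_j\ge0$ be nonrandom. Suppose that
\begin{equation*}
  \textup{(i)}\ \ 2\sum_jv_j\to1,\qquad
  \textup{(ii)}\ \ \sum_j\E\big|\|A_j\|_F^2-v_j\big|\to0,\qquad
  \textup{(iii)}\ \ \max_j\E\|A_j\|\to0 .
\end{equation*}
Then $\sum_jq_j(A_j)\Rightarrow\Nor(0,1)$.
\end{lemma}

\begin{proof}
Fix $\theta\in\R$, and let $C$ denote constants that depend only on $\theta$.

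\emph{One form.} Let $\varphi(\lambda)=\E e^{\ii\theta\lambda(g^2-1)}$ with $g$ standard normal. Then $|\varphi(\lambda)-e^{-\theta^2\lambda^2}|\le C\lambda^2\min(1,|\lambda|)$. For $|\lambda|\le1$ this is Taylor's formula, and otherwise the left side is at most $2$. For nonrandom symmetric $A$ with eigenvalues $\lambda_k$, put $\psi(A)=\E e^{\ii\theta q_1(A)}=\prod_k\varphi(\lambda_k)$. Two products of numbers in the unit disc differ by at most the sum of the distances between their factors. Thus
\[
  \big|\psi(A)-e^{-\theta^2\|A\|_F^2}\big|\le C\,\|A\|_F^2\min(1,\|A\|).
\]
Now let $v\ge0$. We have $\|A\|_F^2\le\big|\|A\|_F^2-v\big|+v$, and $u\mapsto e^{-\theta^2u}$ is Lipschitz on $[0,\infty)$. Hence
\begin{equation}\label{eq:one}
  \big|\psi(A)-e^{-\theta^2v}\big|\le C\Big(\big|\|A\|_F^2-v\big|+v\,\|A\|\Big).
\end{equation}

\emph{Telescoping.} Let $f_j=\E\exp\big(\ii\theta\sum_{k\le j}q_k(A_k)\big)$, so that $f_0=1$. Conditioning on $x_1,\dots,x_{j-1}$ gives $|f_j-e^{-\theta^2v_j}f_{j-1}|\le\E|\psi(A_j)-e^{-\theta^2v_j}|$. Iterating this and applying \eqref{eq:one},
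\[
  \big|f_p-e^{-\theta^2\sum_jv_j}\big|
  \le C\sum_j\E\big|\|A_j\|_F^2-v_j\big|+C\sum_jv_j\,\E\|A_j\|\longrightarrow0 .
\]
So $f_p\to e^{-\theta^2/2}$, and L\'evy's continuity theorem finishes the proof.
\end{proof}

\section{Proof of the Limit Law}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the Gram matrix.} Rotating and rescaling the data changes neither $U$ nor the $t_j$, so assume $\Sigma_p=\diag(a_1,\dots,a_p)$. Multiply $[z_1,\dots,z_N]$ on the right by an orthogonal matrix with last column $N^{-1/2}\mathbf 1$, and let $Y$ consist of the first $\nu$ columns of the product. These columns are independent $\Nor_p(0,\Sigma_p)$ vectors, and $\nu S=YY^\top$. We may therefore take the rows of $Y$ to be $\sqrt{a_j}\,x_j^\top$.

The matrix $Y^\top Y/\nu=\sum_ja_jx_jx_j^\top/\nu$ has the same nonzero eigenvalues as $S$, and its traceless part is $M_p$. With $\eta=\sum_ja_j\xi_j/s$, this gives
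\[
  \tr S=s(1+\eta),\qquad \tr S^2=\|M_p\|_F^2+(\tr S)^2/\nu .
\]
Here $1+\eta>0$ almost surely, and $\E\eta^2=2/(\nu s^2)\le2\delta^2/\nu$. Since $p/s^2=m$,
\begin{equation}\label{eq:U}
  U+1-\frac p\nu=\frac{m\,\|M_p\|_F^2}{(1+\eta)^2}.
\end{equation}

\emph{Step 2: one sum and a remainder.} By \eqref{eq:D}, \eqref{eq:U} and \eqref{eq:walk},
\[
  (1+\eta)^2\,\frac Dm=Q_p+\frac{\nu-1}2\sum_ja_j^2(1+\xi_j)^2-\frac{\nu+1}2(1+\eta)^2 .
\]
Expand the two squares, and note that $\nu\sum_ja_j^2\xi_j-\nu\eta=\sum_jq_j(b_jI_\nu)$. The result is the exact identity
\begin{equation}\label{eq:main}
  (1+\eta)^2\,\frac Dm=\sum_jq_j(A_j)+R,\qquad A_j=a_jM_{j-1}+b_jI_\nu ,
\end{equation}
where
\[
  R=\Big(\frac{\nu-1}2\sum_ja_j^2\xi_j^2-1\Big)-\sum_ja_j^2\xi_j-\eta-\frac{\nu+1}2\,\eta^2 .
\]
We bound $R$ with \eqref{eq:small}, \eqref{eq:moments} and the independence of the $\xi_j$. The bracket has mean $-1/\nu$ and variance at most $15\delta^2$. Each of the next two terms has second moment at most $2\delta^2/\nu$. The last has absolute mean at most $2\delta^2$. Hence $\E|R|\le1/\nu+9\delta$.

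\emph{Step 3: the normal limit.} Assume $\nu\to\infty$ and $\delta/\omega\to0$, and recall that $\omega\ge1$. Because $\tr M_{j-1}=0$,
\begin{equation}\label{eq:pyth}
  \|A_j\|_F^2=a_j^2\|M_{j-1}\|_F^2+\nu b_j^2 .
\end{equation}
Apply Lemma~\ref{lem:clt} to the matrices $A_j/\omega$, with $v_j=(a_j^2w_{j-1}+\nu b_j^2)/\omega^2$. Its conditions follow from $2\sum_ja_j^2w_{j-1}=1-\sum_ja_j^4$, from \eqref{eq:small} and from Lemma~\ref{lem:walk}:
\begin{align*}
  \text{(i)}\quad&2\sum_jv_j=1-\omega^{-2}\sum_ja_j^4\to1,\\
  \text{(ii)}\quad&\sum_j\E\big|\|A_j/\omega\|_F^2-v_j\big|
     \le\sum_ja_j^2\,\E\big|\|M_{j-1}\|_F^2-w_{j-1}\big|\le10/\sqrt\nu\to0,\\
  \text{(iii)}\quad&\E\|A_j/\omega\|\le\big(a_j\,\E\|M_{j-1}\|_F+|b_j|\big)/\omega\le3\delta/\omega\to0 .
\end{align*}
So $\sum_jq_j(A_j)/\omega\Rightarrow\Nor(0,1)$. By Steps 1 and 2, $\eta\to0$ and $R/\omega\to0$ in probability. Divide \eqref{eq:main} by $\omega$ and use $\tau_p=m\omega$. Slutsky's lemma gives clause (a).

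\emph{Step 4: proportional dimension.} By (H1), $\nu\to\infty$. By (H2), $\delta/\omega\le\|T_p\|/\sqrt p\to0$, so clause (a) applies. Also by (H2), the $\Lc_p$ are supported in a common bounded interval, so (H3) implies convergence of their moments. Thus $\tau_p\to\tau(\Lc,y)$, and clause (b) follows.
\end{proof}

The power formula of \citet{gg2026} carries over to the wider setting of clause (a).

\begin{corollary}[Power]\label{cor:power}
Fix $\alpha\in(0,1)$. Let $\beta_p$ be the probability that $U$ exceeds the $(1-\alpha)$ quantile of its law under $\Sigma_p=I_p$. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. If $\nu,p\to\infty$ and $\delta/\omega\to0$, then
\[
  \beta_p-\Phi\!\left(\frac{\frac{\nu+1}2\,\Upop-z_\alpha}{\tau_p}\right)\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
The test rejects for large values of $V=\frac\nu2(U-\frac p\nu)-\frac12=D+\frac{\nu+1}2\Upop$. Under $\Sigma_p=I_p$ we have $\Upop=0$, $\tau_p=\omega=1$ and $\delta=p^{-1/2}$, so by Theorem~\ref{thm:main}(a) the critical value for $V$ is $z_\alpha+o(1)$. Under the alternative, the distribution function of $D/\tau_p$ converges to $\Phi$, uniformly because $\Phi$ is continuous. The claim follows since $\tau_p\ge1$.
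\end{proof}

\paragraph{Reach of clause (a).} Under (H2) it suffices that $\nu,p\to\infty$, at any relative rate. This includes the case $p/\nu\to\infty$, which \citet{gg2026} reach only as a formal limit of their theorem. Clause (a) also covers the single spike of their simulations, $\Sigma_p=I_p+(\rho-1)p\,uu^\top$ with $|u|=1$, for which (H2) fails at fixed $\rho>1$. There $a_1\to1$, $s\to\rho/(\rho-1)$ and $b_1\to1/\rho$ as $p\to\infty$, so $\omega\to\infty$ with $\nu$. Some spectral condition is needed: if $\Sigma_p$ has rank one, then $\delta=\omega=1$ and $U=p-1$ almost surely.

\section{Related Work}\label{sec:related}

\paragraph{The non-null law.} \citet{lw2002} found the null limit of $U$ at proportional dimension. \citet{srivastava2005} gave the null and non-null limits of a bias-corrected ratio for Gaussian data, assuming convergence of eight spectral moments. That ratio is $\frac{\nu^2}{(\nu-1)(\nu+2)}(U+1-\frac p\nu)$, so his result is in substance Theorem~\ref{thm:main}(b). The combination $\tr S^2-(\tr S)^2/\nu$ and the representation of Step~1, by eigenvalues and independent vectors in $\R^\nu$, appear in that work. It proceeds through the variances, covariance and joint normality of two trace estimators, and then the delta method. \citet{hjs2021} describe the power of John's test against arbitrary Gaussian alternatives when $p/\nu$ is bounded.

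\paragraph{Random-matrix proofs.} \citet{wy2013} and \citet{gg2026} start from central limit theorems for linear spectral statistics. \citet{ly2016} treat $p/\nu\to\infty$, and \citet{lhbs2022} extend the general limit theorem to diverging spikes. The enumeration in \citet{gg2026} could be avoided by evaluating the contour integrals for the limiting mean and covariance. The proof would still rest on the resolvent analysis behind the general theorem.

\paragraph{Martingales over the observations.} The most direct earlier method we know for a general covariance is that of \citet{czz2010} and, for Gaussian data, \citet{cm2013}. They study related U-statistics and reveal one observation at a time. The increments of \citet{cm2013} are Gaussian quadratic forms, as ours are. Their conditional variance, equation~(19) of that paper, involves $\tr(G\Sigma G\Sigma)$, $\tr(G\Sigma^3)$ and $\tr(G\Sigma^2)$, where $G$ is a centred partial scatter matrix. They go on to bound the variance of the summed conditional variances and the fourth moments of the increments, and then invoke a martingale limit theorem. This also gives them a rate of convergence.

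\paragraph{Martingales over the variables, and random walks.} \citet{schott2005} revealed one variable at a time to find the null law of a sum of squared correlations. The sign statistic of \citet[Theorem~2.5]{pv2016} is the analogue of $Q_p$ with equal weights and unit vectors. \citet{km2022} split the squared length of a high-dimensional random walk with i.i.d.\ steps into a diagonal sum and a martingale. They use the split for both a law of large numbers and central limit theorems. Lemma~\ref{lem:walk} is a weighted matrix instance of that device.

\paragraph{What this note adds.} We apply that device to the traceless Gram matrix, and fold the diagonal sum and the random denominator into the same martingale through the term $b_jI_\nu$. The covariance then enters only as scalar weights, and by \eqref{eq:pyth} the conditional variance contains no new random quantity. Compared with the proofs through $(\tr S,\tr S^2)$, there is no joint limit law and no covariance matrix of traces. Compared with the martingale proofs over observations, there is no variance of a conditional variance, no fourth moment of $q_j(A_j)$ and no imported central limit theorem. We know of no earlier proof built on \eqref{eq:main}.

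\section{Discussion and Limitations}\label{sec:discussion}

The proof explains the form of $\tau^2$. The term $m_2^2$ comes from the traceless parts of the $A_j$, which record the inner products between different rows of $Y$. The term $2\kappa/y$ comes from the scalar parts, which record the lengths of the rows. Under sphericity every $b_j$ vanishes, because the first-order effect of a row's length on the numerator of \eqref{eq:U} cancels its effect on the denominator.

Gaussianity is used to remove the sample mean, to make the rows independent after diagonalising $\Sigma_p$, and to factor $\psi(A)$. The argument says nothing about other laws, and neither does the theorem it reproves. We give no Berry--Esseen bound and do not treat fixed $\nu$. The finite-sample propositions and the experiments of \citet{gg2026} are outside the scope of this note.

\subsubsection*{AI Use Statement}

An AI system wrote this note. The accounts of the methods of \citet{srivastava2005} and \citet{schott2005} rest on recollection of those papers. No step of the proof depends on a cited work.

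\subsubsection*{Reproducibility Statement}

Every calculation appears in the text and can be checked by hand. No simulation or computer algebra was used.

\begin{thebibliography}{99}

\bibitem[Bai and Silverstein(2010)]{bs2010}
Z.~Bai and J.~W. Silverstein.
\emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2nd edition, 2010.

\bibitem[Brown(1971)]{brown1971}
B.~M. Brown.
Martingale central limit theorems. \emph{Annals of Mathematical Statistics}, 42(1):59--66, 1971.

\bibitem[Cai and Ma(2013)]{cm2013}
T.~T. Cai and Z.~Ma.
Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli}, 19(5B):2359--2388, 2013.

\bibitem[Chen et~al.(2010)]{czz2010}
S.~X. Chen, L.-X. Zhang, and P.-S. Zhong.
Tests for high-dimensional covariance matrices. \emph{Journal of the American Statistical Association}, 105(490):810--819, 2010.

\bibitem[Grozavescu and Girolami(2026)]{gg2026}
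R.~D. Grozavescu and M.~Girolami.
When noise estimation hides basis misspecification in repeated Bayesian inverse problems. arXiv:2609.37762, 2026.

\bibitem[Han et~al.(2021)]{hjs2021}
Q.~Han, T.~Jiang, and Y.~Shen.
Contiguity under high dimensional Gaussianity with applications to covariance testing. arXiv:2101.11086, 2021.

\bibitem[John(1971)]{john1971}
S.~John.
Some optimal multivariate tests. \emph{Biometrika}, 58(1):123--127, 1971.

\bibitem[Kabluchko and Marynych(2022)]{km2022}
Z.~Kabluchko and A.~Marynych.
Random walks in the high-dimensional limit I: The Wiener spiral. arXiv:2211.08538, 2022.

\bibitem[Ledoit and Wolf(2002)]{lw2002}
O.~Ledoit and M.~Wolf.
Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. \emph{Annals of Statistics}, 30(4):1081--1102, 2002.

\bibitem[Li and Yao(2016)]{ly2016}
Z.~Li and J.~Yao.
Testing the sphericity of a covariance matrix when the dimension is much larger than the sample size. \emph{Electronic Journal of Statistics}, 10(2):2973--3010, 2016.

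\bibitem[Liu et~al.(2022)]{lhbs2022}
Z.~Liu, J.~Hu, Z.~Bai, and H.~Song.
A CLT for the LSS of large dimensional sample covariance matrices with diverging spikes. arXiv:2212.05896, 2022.

\bibitem[Paindaveine and Verdebout(2016)]{pv2016}
D.~Paindaveine and T.~Verdebout.
On high-dimensional sign tests. \emph{Bernoulli}, 22(3):1745--1769, 2016.

\bibitem[Schott(2005)]{schott2005}
J.~R. Schott.
Testing for complete independence in high dimensions. \emph{Biometrika}, 92(4):951--956, 2005.

\bibitem[Srivastava(2005)]{srivastava2005}
M.~S. Srivastava.
Some tests concerning the covariance matrix in high dimensional data. \emph{Journal of the Japan Statistical Society}, 35(2):251--272, 2005.

\bibitem[Wang and Yao(2013)]{wy2013}
Q.~Wang and J.~Yao.
On the sphericity test with large-dimensional observations. \emph{Electronic Journal of Statistics}, 7:2164--2192, 2013.

\end{thebibliography}

\end{document}
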